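# How Far Tell-Tales Reach in Parametric Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Sharma and Stephan characterize classification in the limit by finite tell-tales, assuming that there are countably many possible knowledge bases. We determine how far this assumption can be relaxed. The least number of knowledge bases, or of data diagrams, for which the characterization can fail is $\mathfrak q_1$, the least size of a second-countable $T_1$ space with a subset that is not $G_\delta$. Data that separate diagrams more and more sharply give a nondecreasing sequence of such thresholds, bounded by the threshold for data closed under negation.

We prove that over a model of GCH, a ccc forcing can give these thresholds any nondecreasing sequence of uncountable regular values. It gives the same values to the corresponding Q-space cardinals. In particular, the $T_1$, Hausdorff, Urysohn and metrizable Q-space cardinals can all be different, which answers three questions of Banakh and Bazylevych.

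## 1 Introduction

A tell-tale is a finite piece of evidence that protects one conjecture against overgeneralization. A learner needs more than a tell-tale for each conjecture, since it has to combine them into a single strategy. For countably many conjectures an enumeration does this, as in Angluin's theorem [1]. Martin, Sharma and Stephan carried that theorem over to Parametric logic [8, Proposition 44]. They assume that the set of possible knowledge bases is countable, while pointing out that it usually is not. Some assumption is needed: when all subsets of $\mathbb N$ are presented by informants, the tell-tale condition is vacuous, and there are more properties than classifiers. So where does the characterization stop being true, and does the answer depend on the kind of data?

These questions lead to *Q-spaces*, the spaces in which every subset is $G_\delta$. Banakh and Bazylevych [3] write $\mathfrak q_i$ for the least size of a second-countable $T_i$ space that is not a Q-space. Thus
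$$\mathfrak q_1\le\mathfrak q_2\le\mathfrak q_{2\frac12}\le\mathfrak q_3,$$
and $\mathfrak q_3$ is the classical Q-set number, also written $\mathfrak q_0$. They ask whether $\mathfrak q_2=\mathfrak q_3$, whether $\mathfrak q_1=\mathfrak q_2$, and whether $\mathfrak q_1<\mathfrak q_3$ is consistent [3, Question 5 and Problem 11(3),(4)]. The closest earlier results concern the almost disjointness cardinal $\mathfrak{ap}$. Brendle [5] proved that $\mathfrak{ap}<\mathfrak q_3$ is consistent. Rodrigues [10] proved that $\mathfrak{ap}\le\mathfrak q_2$ and that this inequality can be strict. As far as we know, no two of the four cardinals above had been separated.

We show in ZFC that the tell-tale characterization first fails at $\mathfrak q_1$ for arbitrary data, and at $\mathfrak q_3$ for data closed under negation. We then consider a scale of separation properties of data, which starts with $T_1$, Hausdorff and Urysohn. Each has a tell-tale threshold $\mathfrak{tt}(n)$ and a Q-space cardinal $\mathfrak q(n)$. The main result, Proposition 20, is the following. Given uncountable regular cardinals $\kappa_0\le\kappa_1\le\dots\le\lambda$ with $\lambda^{<\lambda}=\lambda$, some ccc extension satisfies
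$$\mathfrak{tt}(n)=\mathfrak q(n)=\kappa_n\ \text{ for all } n\in\mathbb N,\qquad \mathfrak q_3=2^{\aleph_0}=\lambda .$$

As in [5, 10], we iterate forcings that solve some separation problems while preserving a counterexample to others. We use the coding of points by trees from [10], and a rank analysis of the kind introduced by Baumgartner and Dordal [4]. The new ingredient is the property being preserved. It says, roughly, that a large set defined from positive data contains two points together with all their idempotent coordinatewise combinations. These combinations join the two points by a short zigzag, and data of higher resolution cannot follow so short a zigzag.

Section 2 fixes notation. Section 3 recalls the logical setting and defines the thresholds. Section 4 contains the results provable in ZFC, and Section 5 the forcing construction. Section 6 records what remains open.

## 2 General notation

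The set of finite sequences over a set $X$ is written $X^\star$, and $\star$ also denotes concatenation. The length of a sequence $u$ is $|u|$. We write $Y\subseteq^*Y'$ when $Y\setminus Y'$ is finite. The continuum is $\mathfrak c$, and $\mathfrak b$ is the least size of a subset of $\mathbb N^{\mathbb N}$ that is unbounded under eventual domination.

A subset of a space is *$\sigma$-locally closed* if it is a countable union of sets $O\cap C$ with $O$ open and $C$ closed. In a metrizable space these are the $F_\sigma$ sets.

Stronger forcing conditions are smaller. We use freely the $\Delta$-system lemma and the basic facts on products, Boolean completions and finite support iterations of ccc posets [6].

## 3 Logical paradigms

### 3.1 Tell-tales

We recall what is needed from [8]. A *paradigm* $\mathcal P=(\mathcal V,\mathcal L,\mathcal W,\mathcal D,\mathcal F)$ consists of a countable vocabulary, a countable fragment of $\mathcal L^{\mathcal V}_{\omega_1\omega}$, a class of structures, a set $\mathcal D\subseteq\mathcal L$ of possible data, and a set $\mathcal F\subseteq\mathcal L$ of possible facts. The *diagram* of $\mathfrak M\in\mathcal W$ is the set of members of $\mathcal D$ true in $\mathfrak M$. A *possible knowledge base* is the union of the diagram of some $\mathfrak M\in\mathcal W$ with a set of possible facts true in $\mathfrak M$. The set of possible knowledge bases is $\mathcal B$.

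For $T\in\mathcal B$, the relation $T\models^{\mathcal D}_{\mathcal W}\varphi$ means that $\varphi$ is true in every $\mathcal D$-minimal model of $T$ in $\mathcal W$. These are the models of $T$ in $\mathcal W$ whose diagram is $T\cap\mathcal D$. This gives the following.

**Property 1** *Let $K\subseteq T\in\mathcal B$ and $T'=(T\cap\mathcal D)\cup K$. Then $T'\in\mathcal B$, and $T'\models^{\mathcal D}_{\mathcal W}\varphi$ implies $T\models^{\mathcal D}_{\mathcal W}\varphi$.*

An *environment* for $T$ is an infinite sequence that lists $T$, possibly with pauses $\sharp$. The set of formulas occurring in a sequence $\sigma$ is $\mathrm{cnt}(\sigma)$. A *classifier* is a partial function from $(\mathcal L\cup\{\sharp\})^\star$ to $\{0,1\}$; as in [8], it need not be computable. It *positively classifies $\mathcal B$ in the limit following $\varphi$* if two conditions hold on every environment for every $T\in\mathcal B$:

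- it converges to $1$ iff $T\models^{\mathcal D}_{\mathcal W}\varphi$;
- it converges to $0$ only if $T\models^{\mathcal D}_{\mathcal W}\neg\forall\varphi$.

When such a classifier exists, we call $\varphi$ *positively classifiable*. Negative classifiability of $\varphi$ amounts to positive classifiability of $\neg\forall\varphi$, so it needs no separate treatment.

**Definition 2** *A* tell-tale *for $T\in\mathcal B$ and $\varphi$ is a finite $K\subseteq T$ such that $T'\models^{\mathcal D}_{\mathcal W}\varphi$ for all $T'\in\mathcal B$ with $K\subseteq T'\subseteq T$. The formula $\varphi$* has tell-tales *if there is one for every $T\in\mathcal B$ with $T\models^{\mathcal D}_{\mathcal W}\varphi$. The paradigm is* tell-tale complete *if every formula that has tell-tales is positively classifiable.*

Every positively classifiable formula has tell-tales, since that half of the proof of [8, Proposition 44] does not use countability. The other half says that $\mathcal P$ is tell-tale complete when $\mathcal B$ is countable.

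### 3.2 The resolution of data

Let $X_{\mathcal P}\subseteq\mathcal B$ be the set of diagrams of members of $\mathcal W$. Its basic open sets are the sets $\{\Delta\in X_{\mathcal P}:K\subseteq\Delta\}$ with $K\subseteq\mathcal D$ finite. We say that $\mathcal D$ is *closed under negation* if it consists of sentences and the negation of each of them is equivalent to a member of $\mathcal D$. In that case $X_{\mathcal P}$ embeds in the Cantor space $2^{\mathbb N}$.

To describe what lies between arbitrary data and data closed under negation, think of a gauge with marks $0,\dots,n$. Its needle touches one mark or two adjacent marks, and data can only rule marks out.

**Definition 3** *For $n\ge1$ put*
$$R_n=\{\{0\},\{0,1\},\{1\},\dots,\{n-1,n\},\{n\}\},\qquad \top_n=\{n\}.$$
*Put $R_0=\{\{0\},\{0,1\}\}$ and $\top_0=\{0,1\}$. A subset of $R_n$ is open if it is downward closed under inclusion.*

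*A space $X$* has resolution $n$ *if for all distinct $x,y\in X$, some continuous $g:X\to R_n$ has $g(x)=\{0\}$ and $g(y)=\top_n$.*

*A set $Z\subseteq R_n^{\mathbb N}$ is* $n$-separated *if for all distinct $z,z'\in Z$, there is $k$ with $z(k)=\{0\}$ and $z'(k)=\top_n$.*

Resolution $0$ is the $T_1$ axiom. For $n\ge1$, resolution $n$ is the axiom $S(n)$ of [9]: for distinct $x,y$ there are open sets $U_1,\dots,U_n$ with $x\in U_1$, $\overline{U_i}\subseteq U_{i+1}$ and $y\notin\overline{U_n}$. Indeed, given $g$ take $U_i=\{z:\max g(z)<i\}$. Given the $U_i$, take $g(z)=\{i\le n:z\in\overline{U_{i+1}}\setminus U_i\}$, where $U_0=\emptyset$ and $U_{n+1}=X$.

So resolutions $1$ and $2$ are the Hausdorff and Urysohn axioms. Resolution $n+1$ implies resolution $n$, and subspaces of $2^{\mathbb N}$ have every resolution.

**Definition 4** *Let $\mathfrak{tt}$ be the least value of $|X_{\mathcal P}|$ over the paradigms that are not tell-tale complete. Define $\mathfrak{tt}(n)$ in the same way, requiring that $X_{\mathcal P}$ have resolution $n$, and $\mathfrak{tt}(\infty)$, requiring that $\mathcal D$ be closed under negation.*

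*Let $\mathfrak q(n)$ be the least size of a second-countable space of resolution $n$ that is not a Q-space. Let $\mathfrak q(\infty)$ be the least size of a subspace of $2^{\mathbb N}$ that is not a Q-space.*

The cardinals $\mathfrak q(0),\mathfrak q(1),\mathfrak q(2),\mathfrak q(\infty)$ are the cardinals $\mathfrak q_1,\mathfrak q_2,\mathfrak q_{2\frac12},\mathfrak q_3$ of [3]. Clearly
$$\aleph_1\le\mathfrak q(0)\le\mathfrak q(1)\le\dots\le\mathfrak q(\infty)\le\mathfrak c.$$

With the product topology, an $n$-separated set is second-countable and has resolution $n$. The next lemma shows that these sets suffice to compute $\mathfrak q(n)$.

**Lemma 5** *Every second-countable space $X$ of resolution $n$ has a continuous bijection onto an $n$-separated set $Z$. If $Z$ is a Q-space then so is $X$.*

*Proof.* Fix a countable base. If $n=0$, take for each basic $U$ the map that is $\{0\}$ on $U$ and $\top_0$ elsewhere. If $n\ge1$, choose for each pair $(U,U')$ of basic sets a continuous map that is $\{0\}$ on $U$ and $\top_n$ on $U'$, whenever one exists. Since $\{0\}$ and $\top_n$ are then open points, the chosen maps handle every pair of distinct points. In both cases, use these countably many maps as coordinates. The last claim follows by taking preimages. ∎

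## 4 Connections with topology

### 4.1 From spaces to classifiers and back

The relation between verification in the limit and countable unions of closed, or locally closed, sets is well known [2, 7]. The point of the next lemma is that the possible facts do not appear in its hypothesis.

**Lemma 6** *Suppose that whenever $X^+,X^-\subseteq X_{\mathcal P}$ and no member of $X^-$ is included in a member of $X^+$, some $G_\delta$ subset of $X_{\mathcal P}$ contains $X^-$ and is disjoint from $X^+$. Then $\mathcal P$ is tell-tale complete.*

*Proof.* Let $\varphi$ have tell-tales. For finite $K\subseteq\mathcal L$, put
$$X_K^+=\{T\cap\mathcal D: T\in\mathcal B,\ K\text{ is a tell-tale for }T\text{ and }\varphi\},$$
$$X_K^-=\{T\cap\mathcal D: K\subseteq T\in\mathcal B,\ T\not\models^{\mathcal D}_{\mathcal W}\varphi\}.$$
Suppose that $T$ and $T'$ witness membership in $X^+_K$ and $X^-_K$ respectively, and that $T'\cap\mathcal D\subseteq T\cap\mathcal D$. Then $(T'\cap\mathcal D)\cup K$ is a member of $\mathcal B$ between $K$ and $T$, so it has $\varphi$ as a consequence. By Property 1 so does $T'$, a contradiction.

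Hence there are closed sets $C_{K,l}$, $l\in\mathbb N$, that cover $X_K^+$ and miss $X^-_K$. Enumerate the pairs $(K,C_{K,l})$ as $(K_i,C_i)_{i\in\mathbb N}$. Call $i$ *correct* for $T\in\mathcal B$ if $K_i\subseteq T$ and $T\cap\mathcal D\in C_i$. Then $T\models^{\mathcal D}_{\mathcal W}\varphi$ iff some index is correct for $T$.

Say that $i$ *fits* $\sigma$ if $K_i\subseteq\mathrm{cnt}(\sigma)$ and some member of $C_i$ includes $\mathrm{cnt}(\sigma)\cap\mathcal D$. On an environment for $T$, a correct index fits almost all initial segments. An incorrect index fits only finitely many, because $C_i$ is closed.

Let the classifier output $1$ on $\sigma\star a$ when $\sigma$ and $\sigma\star a$ have the same least fitting index, and leave it undefined otherwise. It converges to $1$ exactly when a correct index exists. ∎

In the other direction, very simple paradigms are enough.

**Lemma 7** *Let $X$ be a second-countable $T_1$ space with a subset $A$ that is not $\sigma$-locally closed. Then some paradigm with a finite vocabulary, a first-order language, $\mathcal F=\emptyset$ and $\mathcal B=X_{\mathcal P}$ homeomorphic to $X$ is not tell-tale complete. If $X\subseteq2^{\mathbb N}$, then $\mathcal D$ can be taken closed under negation.*

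*Proof.* Use the vocabulary $\{\overline0,s,P,Q\}$, with $P$ and $Q$ unary, and fix a base $(U_k)_{k\in\mathbb N}$ of $X$. For $x\in X$, let $\mathfrak M_x$ be the Herbrand structure in which $P(\overline k)$ holds iff $x\in U_k$, and $Q(\overline k)$ holds iff $x\in A$. Put $\mathcal W=\{\mathfrak M_x:x\in X\}$ and $\mathcal D=\{P(\overline k):k\in\mathbb N\}$. For the last claim, let $P(\overline k)$ hold iff $x(k)=1$, and add the sentences $\neg P(\overline k)$ to $\mathcal D$.

The map sending $x$ to the diagram $\Delta_x$ of $\mathfrak M_x$ is a homeomorphism, and $\Delta_x\models^{\mathcal D}_{\mathcal W}Q(\overline0)$ iff $x\in A$. No diagram is included in another, so $Q(\overline0)$ has empty tell-tales.

Suppose that $f$ positively classifies $\mathcal B$ in the limit following $Q(\overline0)$. For each finite sequence $\sigma$, consider
$$\{x:\mathrm{cnt}(\sigma)\subseteq\Delta_x\}\ \cap\ \{x: f(\sigma\star\tau)=1\text{ for all }\tau\in(\Delta_x\cup\{\sharp\})^\star\}.$$
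This is the intersection of an open set and a closed set, and it is included in $A$. By the locking sequence lemma [8, Lemma 43], every $x\in A$ belongs to one of these countably many sets. This contradicts the choice of $A$. ∎

### 4.2 Relations between the thresholds

We can now locate the two ends of the scale.

**Proposition 8** *We have $\mathfrak{tt}=\mathfrak{tt}(0)=\mathfrak q(0)$ and $\mathfrak{tt}(\infty)=\mathfrak q(\infty)$. Moreover, $\mathfrak q(n)\le\mathfrak{tt}(n)$ for all $n\in\mathbb N$.*

*Proof.* A Q-space satisfies the hypothesis of Lemma 6. Hence $\mathfrak q(n)\le\mathfrak{tt}(n)$ for all $n\le\infty$. Lemma 7 gives $\mathfrak{tt}(\infty)\le\mathfrak q(\infty)$, and also shows that all the thresholds exist. As $\mathfrak{tt}\le\mathfrak{tt}(0)$, two inequalities remain.

*Proof that $\mathfrak q(0)\le\mathfrak{tt}$.* Let $|X_{\mathcal P}|<\mathfrak q(0)$, and let $X^+,X^-$ be as in Lemma 6. Refine the topology of $X^+\cup X^-$ by declaring open, for each $d\in\mathcal D$, the sets
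$$\{\Delta\in X^+:d\notin\Delta\}\qquad\text{and}\qquad X^+\cup\{\Delta\in X^-:d\notin\Delta\}.$$
The new space is second-countable. It is also $T_1$. Indeed, if $\Delta\not\subseteq\Delta'$, an old open set contains $\Delta$ and not $\Delta'$. If $\Delta\subsetneq\Delta'$, one of the new sets does, because $\Delta\in X^-$ implies $\Delta'\in X^-$.

So $X^-=\bigcap_lO_l$ with each $O_l$ open in the new space. Let $O'_l$ be the union of the open subsets of $X_{\mathcal P}$ whose intersection with $X^+$ is included in $O_l$. Every added generator that meets $X^-$ includes $X^+$, hence $X^-\subseteq O'_l$. Also $\bigcap_lO'_l$ misses $X^+$. So Lemma 6 applies.

*Proof that $\mathfrak{tt}(0)\le\mathfrak q(0)$.* Let $X$ be a second-countable $T_1$ space of size $\mathfrak q(0)$, with a subset $A$ that is not $F_\sigma$. Let $(U_k)_k$ list a base of $X$, and let $(K_j)_j$ list the finite subsets of $\mathbb N$, both with every entry repeated infinitely often. Give the disjoint union $X'=A\cup((X\setminus A)\times\mathbb N)$ the topology generated by the sets
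$$U'_k=(U_k\cap A)\cup\{(b,j):b\in U_k\text{ or }k\in K_j\},\qquad V_l=X'\setminus((X\setminus A)\times\{l\}).$$
This space is $T_1$. The set $V_j$ excludes $(b,j)$ from a neighborhood of any point whose second coordinate is absent or different from $j$. The sets $U'_k$ handle the remaining pairs, with $k\notin K_j$ when both points have second coordinate $j$.

By Lemma 7, it suffices to show that $A$ is not $\sigma$-locally closed in $X'$. Otherwise $A$ is a countable union of sets $E=O\cap C$, where $C$ is closed and
$$O=\bigcap_{k\in K}U'_k\cap\bigcap_{l\in L}V_l$$
with $K$ and $L$ finite. Since $A$ is not $F_\sigma$ in $X$, the closure in $X$ of one such $E$ contains a point $b\notin A$. Choose $j\notin L$ with $K_j=K$. Then $(b,j)\in O$. Each generator containing $(b,j)$ either includes $E$ or is a set $U'_k$ with $b\in U_k$. So $(b,j)$ is in the closure of $E$ in $X'$, hence in $C$. Thus $(b,j)\in E\subseteq A$, which is absurd. ∎

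**Corollary 9** *For a cardinal $\mu$, the countability hypothesis of [8, Proposition 44] can be replaced by $|\mathcal B|<\mu$ iff $\mu\le\mathfrak q_1$. It is even enough that there be fewer than $\mathfrak q_1$ diagrams, whatever the sizes of $\mathcal W$ and $\mathcal B$.*

## 5 Connections with forcing

Throughout this section, $\kappa_0\le\kappa_1\le\dots\le\lambda$ are uncountable regular cardinals of the ground model $V$, and $\lambda^{<\lambda}=\lambda$.

### 5.1 The iteration

Let $\mathcal I$ be a proper ideal on a countable set $J$ that contains the finite sets. The Laver-type forcing $\mathbb L(\mathcal I)$ is defined as follows. A condition is a tree $r\subseteq J^\star$ with a *stem* $u\in r$, such that every node of $r$ is comparable with $u$, and $\{j:v\star j\notin r\}\in\mathcal I$ for every $v\in r$ extending $u$. Conditions are ordered by inclusion.

The conditions with a given stem are closed under finite intersections, so $\mathbb L(\mathcal I)$ is ccc. By density, the range of the generic sequence $\ell\in J^{\mathbb N}$ has finite intersection with a ground model set $Y\subseteq J$ iff $Y\in\mathcal I$. When $J$ is identified with $\mathbb N$, the sequence $\ell$ is a dominating real.

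Call a set *sharp* if it is $1$-separated and its members take only the values $\{0\}$ and $\{1\}$. Every subspace of $2^{\mathbb N}$ is homeomorphic to a sharp set: follow each bit by its complement.

**Definition 10** *Let $Z$ be $m$-separated and let $A\subsetneq Z$. For $z\in Z$ put*
$$J_z=\{j\in\mathbb N^\star: j(k)\in z(k)\text{ for all }k<|j|\}.$$
*Let $\mathcal I(Z,A)$ be the ideal on $J=\bigcup_{z\in Z}J_z$ generated by the finite sets and the trees $J_z$ with $z\in A$. We call $(Z,A)$ a* task *if $|Z|<\kappa_m$, or if $Z$ is sharp and $|Z|<\lambda$.*

**Lemma 11** *The ideal $\mathcal I(Z,A)$ is proper, and $\mathbb L(\mathcal I(Z,A))$ makes $A$ a countable union of $G_\delta$ subsets of $Z$.*

*Proof.* Let $z\in Z\setminus A$. The branch $k\mapsto\max z(k)$ of $J_z$ eventually leaves $J_{z'}$ for every other $z'\in Z$. So $J_z\notin\mathcal I(Z,A)$. It follows that in the extension,
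$$A=\bigcup_l\ \bigcap_{j\in\mathrm{ran}(\ell),\ |j|\ge l}\{z\in Z:j\notin J_z\}.$$
The sets in braces are open. ∎

We first extend $V$ to a model $V_1$, by adding with finite conditions Cohen reals $x^n_\beta\in R_n^{\mathbb N}$ for all $n\in\mathbb N$ and $\beta<\kappa_n$. Cohen genericity always refers to the poset $R_n^\star$ ordered by extension.

In $V_1$ we still have $\lambda^{<\lambda}=\lambda$. There we build a finite support iteration $(\mathbb P_\delta)_{\delta\le\lambda}$. Each iterand is forced to be $\mathbb L(\mathcal I(Z,A))$ for some task, with $J$ identified with $\mathbb N$. Every task of the final model belongs to an intermediate model, and the usual bookkeeping ensures that it is treated. We write $G_\delta$ for the generic filter on $\mathbb P_\delta$.

**Lemma 12** *In $V_1[G_\lambda]$ we have $\mathfrak b=\mathfrak c=\mathfrak q(\infty)=\lambda$, and $\mathfrak q(m)\ge\kappa_m$ for all $m$.*

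*Proof.* Counting names gives $\mathfrak c\le\lambda$, and the dominating reals give $\mathfrak b\ge\lambda$. Let $(Z,A)$ be a task. By Lemma 11, $A=\bigcup_l\bigcap_kO_{l,k}$, where the $O_{l,k}$ are open in $Z$ and decrease with $k$.

We use a standard bounding argument; see [10, Lemma 13]. For $z\in Z\setminus A$, choose $h_z$ with $z\notin O_{l,h_z(l)}$ for all $l$. Let $h$ eventually dominate every $h_z$. Then $A=\bigcap_k\bigcup_lO_{l,h(l)+k}$, so $A$ is $G_\delta$. Lemma 5 and the remark on sharp sets complete the proof. ∎

A condition $p\in\mathbb P_\delta$ has *pattern* $\pi$ if $\pi$ is a function from the support of $p$ to $\mathbb N^\star$ and, for each $\xi$ in the support, the trivial condition of $\mathbb P_\xi$ forces that $p(\xi)$ is a condition with stem $\pi(\xi)$. We need three facts.

- Conditions with a pattern are dense. By induction, decide the stem $u$ at the last coordinate of the support, and extend the earlier part to a condition with a pattern. Then change the last name, where its stem is not $u$, to the largest tree with stem $u$.
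- Finitely many conditions whose patterns are compatible as functions have a common extension, obtained by intersecting coordinatewise.
- If $\kappa$ is uncountable and regular, any $\kappa$-sequence of patterns has a subsequence of length $\kappa$ whose terms are pairwise compatible. This follows from the $\Delta$-system lemma.

### 5.2 Tame sets

It remains to show that the Cohen reals are still counterexamples in the final model. Until the end of Section 5.4 we fix $n$, and we write $\kappa=\kappa_n$, $R=R_n$ and $x_\beta=x_\beta^n$.

For $\gamma<\kappa$, let $M_\gamma$ be the extension of $V$ by all our Cohen reals except the $x_\beta$ with $\gamma\le\beta<\kappa$. By the ccc, every bounded subset of $\kappa$ in $V_1$ belongs to some $M_\gamma$. Put
$$\Theta=R^{\mathbb N}\cap V_1,\qquad\Theta_\gamma=\{x\in\Theta:x\text{ is Cohen generic over }M_\gamma\}.$$
The sets $\Theta_\gamma$ decrease with $\gamma$, and $x_\beta\in\Theta_\gamma$ for $\beta\ge\gamma$. They stay fixed, whereas the next definition is interpreted in any ccc extension of $V_1$.

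**Definition 13** *A subset of $\Theta$ is* small *if it is disjoint from some $\Theta_\gamma$.*

*The* positive *sets form the least family that contains $\emptyset$, $\Theta$ and the* generators *$\{x\in\Theta:x(k)\subseteq c\}$, for $k\in\mathbb N$ and $c\in R$, and is closed under unions and intersections of fewer than $\kappa$ sets.*

*A set is* tame *if it differs from a positive set by a small set, and* cotame *if its complement is tame. A* cell *is a difference of two tame sets.*

A union of fewer than $\kappa$ small sets is small. So the tame sets, and likewise the cotame sets, are closed under unions and intersections of fewer than $\kappa$ sets. A difference of two cotame sets is a cell. Positive sets are downward closed in $\Theta$ under coordinatewise inclusion. The trace on $\Theta$ of an open subset of $R^{\mathbb N}$ is positive.

Let $\mathbb B$ be a complete ccc Boolean algebra in such an extension. We identify a name for a subset of $\Theta$ with a function $f:\Theta\to\mathbb B$, whose value under a generic filter $G$ is $f^G=\{x:f(x)\in G\}$. Boolean operations on these functions are pointwise.

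**Lemma 14** *The names forced to be tame form the least family $\mathcal T(\mathbb B)$ that contains the constant functions and the characteristic functions of the generators, and is closed under changes on a small set and under joins and meets of fewer than $\kappa$ functions.*

*Proof.* Clearly every member of $\mathcal T(\mathbb B)$ is forced to be tame.

For the converse, note that if $\dot g$ names a member of the ground model family $\mathcal T(\mathbb B)$, then the mixture $\bigvee_g([\![\dot g=\check g]\!]\wedge g)$ belongs to $\mathcal T(\mathbb B)$, since only countably many terms are nonzero. Apply this to each term of a name for a sequence of length less than $\kappa$. It follows that in the extension, the sets $g^G$ with $g\in\mathcal T(\mathbb B)$ are closed under unions and intersections of fewer than $\kappa$ sets. So they include all positive sets.

Now let $f$ be forced to be tame. Mixing once more gives $g\in\mathcal T(\mathbb B)$ such that $f^G$ and $g^G$ are forced to agree on some $\Theta_\gamma$. By the ccc, a single $\gamma<\kappa$ works. Then $f=g$ on $\Theta_\gamma$. ∎

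A *blend* of $y,y'\in\Theta$ is a sequence $k\mapsto g(y(k),y'(k))$, where $g:R^2\to R$ satisfies $g(c,c)=c$ for all $c$. Two points have finitely many blends, and each blend extends their common initial segments. Since $g$ is onto, the blends of two mutually Cohen generic points over $M_\gamma$ belong to $\Theta_\gamma$.

We can now state the property to be preserved.

**Definition 15** *A ccc extension of $V_1$ is* homogeneous *if it satisfies the following.*

- (a) *If $E$ is a cell and $y_i\in E\cap\Theta_i$ for all $i<\kappa$, then there are $i<i'$ such that all blends of $y_i$ and $y_{i'}$ are in $E$.*
- (b) *There is no family of $\kappa$ pairwise disjoint cells that are not small.*
- (c) *A cell that contains $x_\beta$ for $\kappa$ many $\beta$ contains $x_\beta$ for some odd $\beta$.*

Clause (c) will give the counterexample. Clauses (a) and (b) carry the induction through successor steps.

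### 5.3 One step of the iteration

In this section we work in a homogeneous extension, and $\mathcal I=\mathcal I(Z,A)$ is the ideal of a task. The first lemma is where different resolutions are told apart.

**Lemma 16** *Let the sets $S_j$, $j\in J$, be all tame (respectively, all cotame). Put $Y(x)=\{j:x\in S_j\}$. Then $W=\{x\in\Theta:Y(x)\notin\mathcal I\}$ is tame (respectively, cotame).*

*Proof.* After a change on a small set, the $S_j$ are all positive, or all complements of positive sets. So $Y$ either reverses or preserves inclusion. Let $\mathcal C$ be the class, tame or cotame, to which the $S_j$ belong.

For $A_0\subseteq A$ of size less than $\kappa$, put $W(A_0)=\{x:Y(x)\notin\mathcal I(Z,A_0)\}$. Then
$$W(A_0)=\bigcap_{e,H}\ \bigcup\Big\{S_j: j\in J\setminus\Big(e\cup\bigcup_{z\in H}J_z\Big)\Big\},$$
where $e\subseteq J$ and $H\subseteq A_0$ are finite. So $W(A_0)\in\mathcal C$. Since $W\subseteq W(A_0)$, it suffices to find $A_0$ such that $W(A_0)\setminus W$ is small.

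If $|Z|<\kappa$, take $A_0=A$. Otherwise $Z$ is sharp, or $m$-separated for some $m>n$. In a sharp set we can rename the mark $1$ to $n+1$, which gives an isomorphic ideal. So we assume that $Z$ is $m$-separated with $m>n$.

As $m\ge1$, the trees $J_z$ have pairwise finite intersections. Hence for $x\notin W$, the set
$$H(x)=\{z\in A:Y(x)\cap J_z\text{ is infinite}\}$$
is finite, and $Y(x)\subseteq^*\bigcup_{z\in H(x)}J_z$. For such $x$, we have $x\in W(A_0)$ iff $H(x)\not\subseteq A_0$.

Suppose that no $A_0$ works. Choose recursively $y_i\in\Theta_i\setminus W$, for $i<\kappa$, with $H(y_i)\not\subseteq\bigcup_{l<i}H(y_l)$. Passing to a subsequence, which preserves $y_i\in\Theta_i$, we may assume that the sets $H(y_i)$ have the same size $h$ and form a $\Delta$-system with root $H_*$. They are distinct, so each of them properly includes $H_*$.

*Case 1: $n=0$.* The cell $W(H_*)$ contains every $y_i$. By (a), it contains the coordinatewise union and the coordinatewise intersection of some $y_i$ and $y_{i'}$ with $i<i'$. One of these two blends, say $y$, satisfies
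$$Y(y)\subseteq Y(y_i)\cap Y(y_{i'})\subseteq^*\bigcup_{z\in H_*}J_z.$$
This contradicts $y\in W(H_*)$.

*Case 2: $n\ge1$.* Then $m\ge2$. Give $\{0,\dots,m\}^{\mathbb N}$ the distance $\max_k|w(k)-w'(k)|$. For $Y\subseteq J$, let $\lim Y$ be the set of all $w$ each of whose initial segments has an extension in $Y$. This operation commutes with finite unions, and by König's lemma $\lim Y\ne\emptyset$ iff $Y$ is infinite. The boxes $\lim J_z=\prod_kz(k)$, for $z\in Z$, have diameter at most $1$, and points from different boxes are at distance $m$.

Let $\nu(Y)$ be the supremum of the sizes of the finite subsets of $\lim Y$ whose points are at pairwise distance at least $2$. By König's lemma, $\nu(Y)\ge t$ iff there are $t$ strings of equal length such that any two differ by at least $2$ at some coordinate, and each has arbitrarily long extensions in $Y$. So $\{x:\nu(Y(x))\ge t\}$ is obtained from the $S_j$ by countable unions and intersections. Therefore
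$$E=\{x\in\Theta:\nu(Y(x))=h\}$$
is a cell. It contains every $y_i$, because $\lim Y(y_i)$ is covered by $h$ boxes and meets each of them. By (a), choose $i<i'$ such that all blends of $y_i$ and $y_{i'}$ are in $E$.

For all $c,c'\in R$ there is a zigzag in $R$
$$c=c_0\subseteq c_1\supseteq c_2\subseteq\dots\supseteq c_{2n}=c'$$
which is constant when $c=c'$. To obtain it, walk from $c$ to $c'$ along the list in Definition 3, after waiting one step if $c$ is not a singleton, and then stay at $c'$. Applying this at every coordinate gives blends $y_i=b_0,b_1,\dots,b_{2n}=y_{i'}$.

Put $Y_l=Y(b_l)$, so that $\nu(Y_l)=h$ for all $l$. At $n$ of the $2n$ steps we have $Y_l\subseteq Y_{l+1}$, and hence $\lim Y_l\subseteq\lim Y_{l+1}$. At the other $n$ steps we have $Y_l\supseteq Y_{l+1}$. At such a step, every point of $\lim Y_l$ is within distance $1$ of a point of $\lim Y_{l+1}$. Otherwise we could add it to a set witnessing $\nu(Y_{l+1})=h$, and obtain $\nu(Y_l)>h$.

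Thus every point of $\lim Y(y_i)$ is within distance $n$ of a point of $\lim Y(y_{i'})$. Now take $z\in H(y_i)\setminus H(y_{i'})$. Some point of $\lim Y(y_i)$ lies in the box of $z$, and it is at distance $m>n$ from every point of $\lim Y(y_{i'})$. This is a contradiction. ∎

Let $\mathbb B$ be the completion of $\mathbb L(\mathcal I)$. Say that $u\in J^\star$ *secures* $b\in\mathbb B$ if some condition with stem $u$ lies below $b$. Say that $u$ *allows* $b$ if it does not secure $\neg b$. Securing implies allowing. For $f:\Theta\to\mathbb B$ put
$$\mathrm{Sec}_uf=\{x:u\text{ secures }f(x)\},\qquad \mathrm{All}_uf=\{x:u\text{ allows }f(x)\}.$$

**Lemma 17** *For all $f\in\mathcal T(\mathbb B)$ and $u\in J^\star$, the sets $\mathrm{Sec}_uf$ and $\mathrm{All}_uf$ are tame.*

*Proof.* For $U\subseteq J^\star$, let $\mathrm{cl}\,U$ be the least superset $U'$ of $U$ such that $u\in U'$ whenever $\{j:u\star j\in U'\}\notin\mathcal I$.

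We claim that $u\notin\mathrm{cl}\,U$ iff some condition with stem $u$ avoids $U$ from $u$ onwards. If $u\notin \mathrm{cl}\,U$, build the condition by keeping at each node the successors outside $\mathrm{cl}\,U$. Conversely, the nodes $u$ for which no such condition exists form a superset of $U$ with the closure property above.

This yields two equivalences.

1. $u$ allows $\bigvee_ib_i$ iff $u\in\mathrm{cl}\{v:v\text{ allows some }b_i\}$.
2. $u$ secures $b$ iff $u\notin\mathrm{cl}\{v:v\text{ does not allow }b\}$.

For 1, if $r\le\neg\bigvee_i b_i$, then every node of $r$ from its stem onwards secures every $\neg b_i$. Conversely, if none of those nodes allows any $b_i$, then no extension of $r$ lies below any $b_i$, so $r\le\neg\bigvee_ib_i$. For 2, the same reasoning shows that $r\le b$ iff every node of $r$ from its stem onwards allows $b$.

Next we prove:

$(*)$ If the sets $S(v)$, $v\in J^\star$, are all tame (respectively, all cotame), then for every $u$, so is $\{x:u\in\mathrm{cl}\{v:x\in S(v)\}\}$.

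Put $S_0(v)=S(v)$, take unions at limit stages, and put
$$S_{\alpha+1}(v)=S_\alpha(v)\cup\{x:\{j:x\in S_\alpha(v\star j)\}\notin\mathcal I\}.$$
By Lemma 16, these sets stay in the given class for all $\alpha<\kappa$. For fixed $v$, the sets $S_{\alpha+1}(v)\setminus S_\alpha(v)$ are pairwise disjoint cells. By (b), fewer than $\kappa$ of them are not small. So for some $\alpha<\kappa$, they are small for every $v$. For $x$ outside the union of these countably many small sets, $\{v:x\in S_\alpha(v)\}$ is the required closure. This proves $(*)$.

We now argue by induction on the generation of $f$, for all $u$ at once. Constants, generators and small changes are immediate.

Let $f=\bigvee_if_i$. By 1 and $(*)$, applied to $S(v)=\bigcup_i\mathrm{All}_vf_i$, every $\mathrm{All}_uf$ is tame. By 2 and $(*)$, applied to $S(v)=\Theta\setminus\mathrm{All}_vf$, every $\Theta\setminus\mathrm{Sec}_uf$ is cotame.

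If $f=\bigwedge_if_i$, apply the same argument to $\neg f=\bigvee_i\neg f_i$, with tame and cotame exchanged. ∎

### 5.4 Preservation

Let $\mathbb B_\delta$ be the completion of $\mathbb P_\delta$ in $V_1$, and put $\mathcal T_\delta=\mathcal T(\mathbb B_\delta)$. For $\xi\le\delta$ we regard $\mathbb B_\xi$ as a complete subalgebra of $\mathbb B_\delta$. A *cell name at $\delta$* is a function $g\wedge\neg g'$ with $g,g'\in\mathcal T_\delta$. By Lemma 14 and the maximum principle, these are the names forced to be cells.

Homogeneity will follow from a statement about conditions. It says that a generic point can be forced into a cell only if all nearby generic points can, without any new commitment on stems.

$(\mathrm{Loc}_\delta)$ For every cell name $f$ at $\delta$, there is $\gamma<\kappa$ with the following property. Let $x\in\Theta_\gamma$ and $p\in\mathbb P_\delta$ satisfy $p\le f(x)$. Then there are $p'\le p$ with a pattern $\pi$, and a finite initial segment $s$ of $x$, such that for every $y\in\Theta_\gamma$ extending $s$, some condition with a pattern included in $\pi$ lies below $f(y)$.

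If $\gamma$ has this property, then so does every larger ordinal below $\kappa$.

**Lemma 18** *If $(\mathrm{Loc}_\delta)$ holds, then $V_1[G_\delta]$ is homogeneous.*

*Proof.* (a) Let $p$ force the hypothesis, for a cell name $f$ and names $\dot y_i$. Take $\gamma$ from $(\mathrm{Loc}_\delta)$. For $\gamma\le i<\kappa$, choose $p_i\le p$ that decides $\dot y_i$ to be $y_i$. Then $p_i\le f(y_i)$, and $(\mathrm{Loc}_\delta)$ provides $p'_i$, $\pi_i$ and $s_i$.

On a set of $\kappa$ indices, the $s_i$ are equal and the $\pi_i$ are pairwise compatible. Choose $i<i'$ in this set with $y_i\in M_{i'}$. Then $y_i$ and $y_{i'}$ are mutually generic over $M_\gamma$. So each of their blends $y$ is in $\Theta_\gamma$ and extends $s_i$. Hence there is $q_y\le f(y)$ with a pattern included in $\pi_i$. A common extension of $p'_i$, $p'_{i'}$ and the finitely many $q_y$ forces the conclusion.

(b) Suppose that $p$ forces the cells named by $f_i$, $i<\kappa$, to be pairwise disjoint and not small. Take ordinals $\gamma_i$ for the $f_i$ from $(\mathrm{Loc}_\delta)$, nondecreasing in $i$. Choose $y_i\in\Theta_{\gamma_i}$ and $p_i\le p$ with $p_i\le f_i(y_i)$, and obtain $p'_i$, $\pi_i$ and $s_i$.

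There are $i<i'$ such that $s_i=s_{i'}$ and $\pi_i$ is compatible with $\pi_{i'}$. Since $y_{i'}\in\Theta_{\gamma_i}$ extends $s_i$, some $q\le f_i(y_{i'})$ has a pattern included in $\pi_i$. A common extension of $q$ and $p'_{i'}$ forces $y_{i'}$ into both cells, a contradiction.

(c) Let $p$ force the hypothesis for $f$, and take $\gamma$ from $(\mathrm{Loc}_\delta)$. Some extension of $p$ lies below $f(x_\beta)$ for some $\beta\ge\gamma$. Obtain $p'$, $\pi$ and $s$. By genericity, $x_{\beta'}$ extends $s$ for some odd $\beta'\ge\gamma$. Some condition below $f(x_{\beta'})$ is then compatible with $p'$. ∎

For $b\in\mathbb B_\delta$ and $\xi\le\delta$, let $\Diamond_\xi b$ be the least element of $\mathbb B_\xi$ above $b$. Let $\Box_\xi b=\neg\Diamond_\xi\neg b$, the greatest element of $\mathbb B_\xi$ below $b$. The map $\Diamond_\xi$ preserves joins and $\Box_\xi$ preserves meets. We apply both to names pointwise.

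**Proposition 19** *For every $\delta\le\lambda$, both $(\mathrm{Loc}_\delta)$ and the following statement hold.*

$(\mathrm{Pro}_\delta)$ *If $f\in\mathcal T_\delta$ and $\xi\le\delta$, then $\Diamond_\xi f$ and $\Box_\xi f$ belong to $\mathcal T_\xi$.*

*Proof.* We use induction on $\delta$. In $(\mathrm{Pro}_\delta)$, the case $\xi=\delta$ is trivial.

*Case 1: $\delta=0$.* Off a small set, a cell of $V_1$ is defined by an infinitary Boolean combination $\theta$ of generators. Since $\kappa$ is regular, $\theta$ has size less than $\kappa$, so it can be coded by a bounded subset of $\kappa$. Choose $\gamma$ such that $\theta\in M_\gamma$ and $\theta$ defines the cell on $\Theta_\gamma$.

Satisfaction of $\theta$ is absolute. So if $x\in\Theta_\gamma$ satisfies $\theta$, some initial segment $s$ of $x$ forces this over $M_\gamma$. Then every $y\in\Theta_\gamma$ extending $s$ satisfies $\theta$.

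*Case 2: $\delta=\eta+1$.* By Lemma 18, the model $V_1[G_\eta]$ is homogeneous, so Lemma 17 applies there to the next iterand.

Let $f\in\mathcal T_\delta$. In $V_1[G_\eta]$, it becomes a name $\bar f$ for a tame set. The values of $\Diamond_\eta f$ and $\Box_\eta f$ are the tame sets $\bigcup_u\mathrm{Sec}_u\bar f$ and $\bigcap_u\mathrm{All}_u\bar f$. So both names are in $\mathcal T_\eta$, by Lemma 14. As $\Diamond_\xi=\Diamond_\xi\Diamond_\eta$ and $\Box_\xi=\Box_\xi\Box_\eta$ for $\xi\le\eta$, the statement $(\mathrm{Pro}_\eta)$ gives $(\mathrm{Pro}_\delta)$.

Now let $f=g\wedge\neg g'$ be a cell name at $\delta$. For each stem $u$, the set
$$\mathrm{Sec}_u\bar f=\mathrm{Sec}_u\bar g\setminus\mathrm{All}_u\bar g'$$
is a cell of $V_1[G_\eta]$. Let $f_u$ be its cell name at $\eta$. Choose $\gamma$ that works in $(\mathrm{Loc}_\eta)$ for all the $f_u$.

Let $x\in\Theta_\gamma$ and $p\le f(x)$. We may assume that $p$ has a pattern, with value $u$ at $\eta$. Then $p{\restriction}\eta\le f_u(x)$, so $(\mathrm{Loc}_\eta)$ gives $p''\le p{\restriction}\eta$, a pattern $\pi''$ and a segment $s$. Let $p'$ be $p''$ followed by $p(\eta)$. Its pattern is $\pi=\pi''\cup\{(\eta,u)\}$.

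If $y\in\Theta_\gamma$ extends $s$, some $q\le f_u(y)$ has a pattern included in $\pi''$. By the maximum principle, there is a name $\dot r$, forced to be a condition with stem $u$, such that $q$ followed by $\dot r$ lies below $f(y)$. The pattern of this condition is included in $\pi$.

*Case 3: $\delta$ is a limit of cofinality less than $\kappa$.* Fix a cofinal set $I\subseteq\delta$ of size less than $\kappa$. We prove $(\mathrm{Pro}_\delta)$ by induction on the generation of $f$, for all $\xi<\delta$ at once. Only joins and meets need an argument.

Let $f=\bigvee_if_i$. Then $\Diamond_\eta f=\bigvee_i\Diamond_\eta f_i\in\mathcal T_\eta$ for all $\eta<\delta$. Since $\bigcup_{\eta\in I}\mathbb P_\eta$ is dense in $\mathbb B_\delta$, we have $f=\bigwedge_{\eta\in I,\,\eta\ge\xi}\Diamond_\eta f$. Therefore
$$\Box_\xi f=\bigwedge_{\eta\in I,\ \eta\ge\xi}\Box_\xi\Diamond_\eta f,$$
which is in $\mathcal T_\xi$ by the statements $(\mathrm{Pro}_\eta)$. Meets are dual.

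Let $f=g\wedge\neg g'$ be a cell name at $\delta$. By $(\mathrm{Pro}_\delta)$, for each $\eta\in I$ the function $\Box_\eta f=\Box_\eta g\wedge\neg\Diamond_\eta g'$ is a cell name at $\eta$. Choose $\gamma$ that works for all of them. If $x\in\Theta_\gamma$ and $p\le f(x)$, then $p\in\mathbb P_\eta$ for some $\eta\in I$, so $p\le\Box_\eta f(x)$. Since $\Box_\eta f\le f$, the statement $(\mathrm{Loc}_\eta)$ gives what is required.

*Case 4: $\delta$ has cofinality at least $\kappa$.* By the ccc, $\mathbb B_\delta=\bigcup_{\eta<\delta}\mathbb B_\eta$. By induction on its generation, every member of $\mathcal T_\delta$ agrees off a small set with a member of some $\mathcal T_\eta$ with $\eta<\delta$. We can take $\eta\ge\xi$, so $(\mathrm{Pro}_\delta)$ follows from the inductive hypothesis.

Likewise, a cell name $f$ at $\delta$ agrees on some $\Theta_\gamma$ with a cell name $f'$ at some $\eta<\delta$. Increase $\gamma$ so that it works for $f'$. Let $x\in\Theta_\gamma$, and let $p\le f(x)$ have a pattern. As $f(x)\in\mathbb B_\eta$, we have $p{\restriction}\eta\le f'(x)$. Apply $(\mathrm{Loc}_\eta)$, and let $p'$ be the resulting extension of $p{\restriction}\eta$ followed by the rest of $p$. ∎

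### 5.5 The values of the thresholds

All the ingredients of the main result are now available.

**Proposition 20** *Let $\kappa_0\le\kappa_1\le\dots\le\lambda$ be uncountable regular cardinals with $\lambda^{<\lambda}=\lambda$. There is a ccc forcing extension in which*
$$\mathfrak{tt}(n)=\mathfrak q(n)=\kappa_n\ \text{ for all }n\in\mathbb N,\qquad \mathfrak{tt}(\infty)=\mathfrak q(\infty)=\mathfrak b=\mathfrak c=\lambda.$$

*Proof.* Work in $V_1[G_\lambda]$. By Lemma 12 and Proposition 8, it remains to prove that $\mathfrak{tt}(n)\le\kappa_n$ for each $n$.

Fix $n$ and use the notation of Section 5.2. By genericity, $X=\{x_\beta:\beta<\kappa\}$ is $n$-separated. So it is a second-countable space of resolution $n$ and size $\kappa$.

Suppose that $\{x_\beta:\beta\text{ even}\}$ is $\sigma$-locally closed in $X$. Then there are open sets $O,O'\subseteq R^{\mathbb N}$ such that $O\setminus O'$ contains $x_\beta$ for $\kappa$ many $\beta$, and for no odd $\beta$. But $\Theta\cap(O\setminus O')$ is a cell, and the model is homogeneous by Proposition 19 and Lemma 18. This contradicts (c).

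Lemma 7 now gives a paradigm that witnesses $\mathfrak{tt}(n)\le\kappa_n$. ∎

Under GCH every regular $\lambda$ satisfies the hypothesis. Taking $\kappa_n=\aleph_{n+1}$ and $\lambda=\aleph_{\omega+1}$ gives the following.

**Corollary 21** *If ZFC is consistent, then so is*
$$\mathfrak q_1=\aleph_1<\mathfrak q_2=\aleph_2<\mathfrak q_{2\frac12}=\aleph_3<\mathfrak q(3)<\mathfrak q(4)<\dots<\mathfrak q_3=\mathfrak c=\aleph_{\omega+1}.$$

All these cardinals equal $\aleph_1$ under CH. So the equalities $\mathfrak q_2=\mathfrak q_3$ and $\mathfrak q_1=\mathfrak q_2$ of [3, Question 5 and Problem 11(3)] are independent of ZFC, and the answer to [3, Problem 11(4)] is positive.

Taking instead $\kappa_0=\aleph_1$, and all the other cardinals equal to $\aleph_2$, separates texts from informants.

**Corollary 22** *If ZFC is consistent, then it is consistent that both of the following hold.*

- *Every paradigm with at most $\aleph_1$ diagrams and with data closed under negation is tell-tale complete.*
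- *Some paradigm with $\mathcal D=\{P(\overline k):k\in\mathbb N\}$, $\mathcal F=\emptyset$ and $|\mathcal B|=\aleph_1$ is not tell-tale complete.*

## 6 Conclusion

The tell-tale characterization of [8] holds whenever there are fewer than $\mathfrak q_1$ diagrams, and this bound is optimal. For restricted kinds of data the bound can be larger, and ZFC allows every step in the resolution of the data to raise it. The counterexamples use only a finite vocabulary and an atomic sentence. Their failure to be classifiable does not depend on the fragment $\mathcal L$, so enriching the language does not remove them.

Two questions remain. For $0<n<\infty$, we proved $\mathfrak q(n)\le\mathfrak{tt}(n)$ in ZFC and equality in our models, and we do not know whether equality is a theorem. We also do not know which sequences containing singular cardinals can be realized.

## References

1. Angluin, D.: *Inductive inference of formal languages from positive data.* Information and Control 45 (1980) 117–135
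2. Baltag, A., Gierasimczuk, N., Smets, S.: *On the solvability of inductive problems: a study in epistemic topology.* Proceedings of TARK 2015. EPTCS 215 (2016) 81–98
3. Banakh, T., Bazylevych, L.: *Q-spaces, perfect spaces and related cardinal characteristics of the continuum.* arXiv:2206.01667 (2022)
4. Baumgartner, J., Dordal, P.: *Adjoining dominating functions.* Journal of Symbolic Logic 50 (1985) 94–101
5. Brendle, J.: *Dow's principle and Q-sets.* Canadian Mathematical Bulletin 42 (1999) 13–24
6. Jech, T.: *Set Theory.* Third edition. Springer-Verlag (2003)
7. Kelly, K.: *The Logic of Reliable Inquiry.* Oxford University Press (1996)
8. Martin, E., Sharma, A., Stephan, F.: *Unifying logic, topology and learning in Parametric logic.* Theoretical Computer Science 350 (2006) 103–124. Statement numbers refer to the preprint version.
9. Porter, J., Votaw, C.: *$S(\alpha)$ spaces and regular Hausdorff extensions.* Pacific Journal of Mathematics 45 (1973) 327–345
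10. Rodrigues, V. de O.: *Almost disjointness principles and Q-space cardinals.* arXiv:2605.11326 (2026)
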